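# Minimal Adaptation for Travelling Waves in Continuous Attractor Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In a continuous attractor neural network with adaptation (A-CANN), a resting bump starts to drift when the adaptation strength $m$ exceeds the ratio $\tau/\tau_v$ of the neuronal and adaptation time constants. We ask whether better symmetric connections can sustain a travelling wave with less adaptation. We study the unreduced one-dimensional network with firing rate proportional to $U_+^p$. We optimize over all even kernels and all waves with nonnegative recurrent input, which includes every wave of every excitatory network. The customary quadratic firing rate turns out to be critical. For $1\le p\le2$ and $\tau_v\ge30\tau$, the optimal threshold is exactly $\tau/\tau_v$. For every $p>2$ it is strictly smaller. As $\tau/\tau_v\to0$ it is asymptotic to $\kappa_p\tau/\tau_v$, where $\kappa_p$ is the best constant in a nonlocal Poincaré inequality. For large $p$, $\kappa_p\sim2j_0^2/p$, with $j_0$ the first zero of the Bessel function of order zero. Finally, for sufficiently slow adaptation, we construct rings in which a stable wave and a stable static bump coexist at an arbitrarily small fraction of $\tau/\tau_v$. They use either excitatory connections and large $p$, or an inhibitory surround and $p=2$.

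## 1 Introduction

A continuous attractor neural network represents a variable such as head direction by the position of a bump of activity. Adaptation makes recently visited positions less attractive, so the bump can move although the connections have no preferred direction [1, 2]. The amount of adaptation needed for this motion separates networks that only hold a memory from networks that can also sweep through their memories.

Li, Chu and Wu [3], following Mi et al. [4], analyse a network with Gaussian connections, quadratic firing and divisive normalization. By projecting onto two modes of a Gaussian bump, they find static bumps for $m<\tau/\tau_v$ and travelling waves for $m>\tau/\tau_v$. This boundary also underlies their accounts of anticipative tracking and Lévy flights, and it continues to be used in recent models [5].

Two earlier studies of general kernels are closest to ours. Kilpatrick and Faye [6] derived the normal form of the drift bifurcation at $m=\tau/\tau_v$. Its cubic coefficient has the sign of $-\int f(U)''U''$, where $U$ is the bump and $f$ the firing function. This sign is determined when the quadratic form of the kernel is positive. Park and Ermentrout [7] reduced networks with weak, slow adaptation to an equation for the bump position. They observed that, in this equation, the kernel can bend the branch of waves and change its stability. To our knowledge, it has remained open which firing functions allow waves below the drift threshold, and how far below it they can exist.

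We answer these questions for power-law firing and waves with nonnegative recurrent input, with no assumption on the shape of the wave. If the exponent satisfies $1\le p\le2$ and $\tau_v\ge30\tau$, no even kernel improves on the threshold of [3] (Theorem 1). For every $p>2$ some kernel does, and we find the optimal improvement in the limit of slow adaptation (Theorem 2). For sufficiently slow adaptation, waves far below the threshold can also be stable (Theorem 3).

The critical exponent has a local precursor. Langer and Maz'ya [8] showed that fourth-order operators can be $L^q$-dissipative on nonnegative functions only for $3/2\le q\le3$, and that some are in this range. Here $q=p+1$. That fact concerns the sign of the coefficient in [6], and hence very slow waves. To treat every speed we need a nonlocal inequality, together with control of the negative undershoot that adaptation leaves behind a bump.

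Sec. 2 presents the model and an exact balance law. Sec. 3 derives the lower bounds, and Sec. 4 constructs networks that match them. Sec. 5 gives the stable examples, and Sec. 6 discusses what remains open. The longer estimates are in the Appendices.

## 2 Adaptive Attractor Networks with General Connections

### 2.1 The model

Neurons lie on the line or on the ring $\mathbb R/2\pi\mathbb Z$. The synaptic input $U$, firing rate $r$ and adaptation current $V$ obey

$$
\tau\partial_tU=-U+\rho J*r-V,\qquad r=\frac{f(U)}{1+k\rho\int f(U)\,dx},\qquad \tau_v\partial_tV=-V+mU. \tag{1}
$$

All parameters are positive, and $J$ is any real, even, integrable kernel. Unless stated otherwise, $f(U)=U_+^p$ with $p\ge1$, where $U_\pm=\max(\pm U,0)$. The model of [3] has Gaussian $J$ and the unrectified square $f(U)=U^2$, which Theorem 1 also covers. We measure time in units of $\tau_v$ and write

$$
\epsilon=\tau/\tau_v,\qquad \beta=1+m,\qquad D=d/dt .
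$$

A *travelling wave* is a solution $U=u(t-x/c)$, $V=mw(t-x/c)$, where $c\ne0$, the functions $u,w$ are bounded and $C^1$, and $u$ is not constant. On the ring $u$ is periodic, and integrals in $t$ run over one period. On the line we require $u\in L^1$, and (1) then gives $u',w\in L^1\cap L^\infty$.

The denominator in (1) is constant along a wave. Hence the recurrent input $h(t)=(\rho J*r)(0,t)$ satisfies

$$
h=\epsilon u'+u+mw=j*f(u),\qquad u=w+w', \tag{2}
$$

where $j(t)$ is a positive multiple of $J(ct)$. We call the wave *admissible* if $h\ge0$. This is automatic when $J\ge0$. Our object of study is

$$
m_*(p,\epsilon)=\inf\{m:\text{ some even kernel supports an admissible travelling wave}\}.
$$

It does not depend on $k$ or $\rho$, because the constant denominator can be absorbed into $J$.

### 2.2 An exact balance law

In Fourier variables, Eq. (2) reads $L(\omega)\hat u=\hat j\,\widehat{f(u)}$, where

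$$
L(\omega)=1+i\epsilon\omega+\frac m{1+i\omega}
=\frac{\beta+\omega^2}{1+\omega^2}\left[1+i\epsilon\omega\Big(1-\frac{\Lambda}{1+\omega^2/\beta}\Big)\right],
\qquad \Lambda=\frac{m(1+\epsilon)}{\epsilon(1+m)} . \tag{3}
$$

Note that $\Lambda>1$ exactly when $m>\epsilon$. Put $C=\hat u\,\overline{\widehat{f(u)}}$. Since $\hat j$ is real, so is $LC$. This gives

$$
\operatorname{Im}C+\epsilon\omega\Big(1-\frac{\Lambda}{1+\omega^2/\beta}\Big)\operatorname{Re}C=0 . \tag{4}
$$

Let $K(s)=\frac12e^{-|s|}$ be the kernel of $(1-D^2)^{-1}$ on the line. Define

$$
\mathcal D(g)=\int f'(g)\,g'^2,\qquad \mathcal E(g)=\int f(g)\,(g-K*g).
$$

Multiply (4) by $\omega$ and sum, or integrate, over frequencies. The first term disappears because $\int f(u)u'=0$. For the stretched profile $\tilde u(t)=u(t/\sqrt\beta)$, Parseval's identity gives

$$
\mathcal D(\tilde u)=\Lambda\,\mathcal E(\tilde u). \tag{5}
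$$

The kernel has been eliminated. We may read $\mathcal D$ as the drag on the wave and $\mathcal E$ as the thrust from adaptation.

Two cases are elementary. If $\hat J\ge0$, then $\operatorname{Re}C\ge0$, and comparing the two sides of (5) frequency by frequency gives $\Lambda>1$. This is a standard argument of Popov type. It does not apply to general excitatory kernels, such as a top-hat.

Conversely, for $m>\epsilon$ the number $L(c)$ is real at $c^2=m/\epsilon-1$. Then $U=A+\cos(ct-x)$ is a wave for a suitable kernel $J_0+J_1\cos x$, as in [6]. It is admissible for large $A$, so

$$
m_*(p,\epsilon)\le\epsilon . \tag{6}
$$

Eq. (5) leads us to the constant

$$
\kappa_p=\inf\frac{\mathcal D(g)}{\mathcal E(g)}, \tag{7}
$$

where $g$ ranges over nonconstant, nonnegative, Lipschitz periodic functions of any period. The inequality $\mathcal D\ge\kappa_p\mathcal E$ extends to nonnegative Lipschitz $g$ on the line with $g,g'\in L^1$. To see this, repeat $(g-\iota)_+$ with a long period, let the period grow, and let $\iota\to0$.

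For $g\ge0$ put $\psi=g^{(p+1)/2}$, as in the Stroock–Varopoulos inequality [9]. Then

$$
\mathcal D=\frac{4p}{(p+1)^2}\|\psi'\|_2^2,\qquad
\mathcal E=\frac12\int\!\!\int_{\mathbb R}K(t-s)\,[g(t)^p-g(s)^p]\,[g(t)-g(s)]\,ds\,dt. \tag{8}
$$

The product of the brackets is at most $[\psi(t)-\psi(s)]^2$. We also have

$$
\|\psi(\cdot+s)-\psi\|_2\le|s|\,\|\psi'\|_2,\qquad \int s^2K(s)\,ds=2 . \tag{9}
$$

Thus $\mathcal E\le\|\psi'\|_2^2$. The function $2+\cos\xi t$ has $\mathcal D/\mathcal E=1+\xi^2$, and therefore

$$
\frac{4p}{(p+1)^2}\le\kappa_p\le1 . \tag{10}
$$

## 3 Lower Bounds on the Adaptation Strength

We now bound $m$ from below, uniformly over kernels. The profile can become negative even in an excitatory network, so (7) cannot be applied to it directly. We first control this undershoot.

### 3.1 The undershoot behind a wave

Consider an admissible wave with $m\le\epsilon\le1/30$. Eq. (2) gives $h=P(D)w$, where $P(s)=(1+\epsilon s)(1+s)+m$. Since $P(-1)>0>P(-1-1.04m)$,

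$$
P(s)=\epsilon(s+a)(s+b),\qquad 1<a<1+1.04m<b . \tag{11}
$$

On bounded functions, $(D+a)^{-1}$ and $(D+b)^{-1}$ preserve positivity. Hence $w\ge0$ and $w'+aw\ge0$, which give $u\ge-1.04\,m\,w$.

Put $g=\tilde u_+$, $Z=\{g=0\}$ and $\gamma=\beta^{-1/2}$. The function $g$ is not constant, since otherwise $h$ and $u$ would be. In stretched time, $w$ is at most

$$
\bar g(t)=\int_0^\infty\gamma e^{-\gamma s}g(t-s)\,ds .
$$

The balance law therefore becomes

$$
\mathcal D(g)=\Lambda\,[\mathcal E(g)+R],\qquad
0\le R=\int\tilde u_-\,(K*g^p)\le1.04\,m\int_Z\bar g\,(K*g^p). \tag{12}
$$

### 3.2 Firing rates that are at most quadratic

Let $1\le p\le2$. We show that $\mathcal D(g)$ exceeds $\mathcal E(g)$ by more than $R$.

Set $y=K*g$, so that $y>0$, $|y'|\le y$ and $g=y-y''$. On the line, the bound $|y'|\le y$ justifies the integrations by parts below. For $p=1$ we take $f'=1$ on $[0,\infty)$. From $g'^2\ge2g'y'-y'^2$ and $\int f(g)'y'=\mathcal E(g)$,

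$$
\mathcal D(g)\ge2\mathcal E(g)-\int f'(g)\,y'^2 .
$$

Because $p\le2$, the function $f'$ is concave on $[0,\infty)$. Thus $f'(g)\le f'(y)-f''(y)y''$, and

$$
\int f'(g)\,y'^2\le\int f(y)(g-y)+\frac13\int f'''(y)\,y'^4\le\int f(y)(g-y).
$$

Combining these inequalities and using $|g^p-y^p|\ge|g-y|^p$, we obtain

$$
\mathcal D(g)-\mathcal E(g)\ \ge\ \int(g^p-y^p)(g-y)\ \ge\ \int|y''|^{p+1}\ >\ 0 . \tag{13}
$$

This argument applies to every $g$ in (7), so $\kappa_p=1$ for $1\le p\le2$.

Appendix A shows that $R\le0.86\int|y''|^{p+1}$. Eqs. (12) and (13) then force $\Lambda>1$, which contradicts $m\le\epsilon$. If $u\ge0$, then $R=0$ and the assumptions of Sec. 3.1 are not needed. With the unrectified square, neurons in the undershoot also fire, and Appendix B reaches the contradiction through a different identity. Together with (6), this proves the first result.

**Theorem 1.** *Let $f(U)=U_+^p$ with $1\le p\le2$, or let $f(U)=U^2$. Suppose $\tau_v\ge30\tau$. For every even integrable kernel on the ring or the line, every admissible travelling wave satisfies*

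$$
m>\tau/\tau_v .
$$

*In particular, this holds for all waves when $J\ge0$, and $m_*(p,\epsilon)=\epsilon$. For waves with $U\ge0$, the inequality holds for all $\tau,\tau_v$ and without admissibility.*

### 3.3 General exponents

Now let $p\ge1$ be arbitrary, in the setting of Sec. 3.1. Since $\psi=g^{(p+1)/2}$ vanishes on $Z$, Eq. (9) gives $\int_Z\psi(t+s)^2dt\le s^2\|\psi'\|_2^2$. By Jensen's inequality,

$$
\int_Z\bar g^{\,p+1}\le2\beta\|\psi'\|_2^2,\qquad \int_Z(K*g^p)^{(p+1)/p}\le2\|\psi'\|_2^2 .
$$

Hölder's inequality and (8) yield $R\le2.08\beta m\|\psi'\|_2^2\le3p\epsilon\,\mathcal D(g)$. Hence (12) implies $1\le\Lambda(\kappa_p^{-1}+3p\epsilon)$. Since $\Lambda\le m(1+\epsilon)/\epsilon$,

$$
m_*(p,\epsilon)\ge\frac{\kappa_p\,\epsilon}{(1+\epsilon)(1+3p\kappa_p\epsilon)}\qquad(\epsilon\le1/30). \tag{14}
$$

Waves with $m>\epsilon$ satisfy this bound automatically, because $\kappa_p\le1$.

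#### 3.3.1 Biological implications of the lower bounds

The deterministic simulations in [3] use $\tau_v/\tau\approx50$, which Theorem 1 covers. In that regime, no symmetric, translation-invariant reshaping of the excitatory connections can produce a wave below $\tau/\tau_v$. Exponents measured in visual cortex lie roughly between 2 and 5 [10]. Over this range $\kappa_p\ge5/9$ by (10), so for slow adaptation the optimal threshold stays within a factor of two of the drift threshold.

## 4 Travelling Waves below the Drift Threshold

We next show that (14) is asymptotically sharp. We choose the profile first and then construct a ring network that carries it.

### 4.1 Building a network around a profile

Let $p>1$ and $N\ge2$. Take a positive, nonconstant polynomial $u_0=\sum_{n=0}^N\alpha_n\cos nx$, and set

$$
u_\sigma=u_0+\sum_{n=2}^N\sigma_n\sin nx .
$$

Let $\hat u_n,\hat f_n$ be the Fourier coefficients of $u_\sigma$ and $f(u_\sigma)$, and let $C_n=\hat u_n\overline{\hat f_n}$. We seek a wave $U=u_\sigma(ct-x)$ with $c=\sqrt\beta\,\xi$. Condition (4) becomes

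$$
F_n:=\operatorname{Im}C_n+\epsilon\xi\sqrt\beta\;n\Big(1-\frac\Lambda{1+n^2\xi^2}\Big)\operatorname{Re}C_n=0,\qquad1\le n\le N. \tag{15}
$$

These equations are also sufficient, provided $\hat f_0,\dots,\hat f_N\ne0$. Indeed, the numbers $L(nc)\hat u_n/\hat f_n$ for $|n|\le N$ are then real. Up to a positive factor, they are the Fourier coefficients of an even trigonometric polynomial $J$ for which (2) holds.

We let the profile determine the adaptation strength:

$$
\Lambda=\Lambda(u_\sigma,\xi):=\frac{\sum n^2\operatorname{Re}C_n}{\sum n^2(1+n^2\xi^2)^{-1}\operatorname{Re}C_n},\qquad
m=\frac{\epsilon\Lambda}{1+\epsilon-\epsilon\Lambda}. \tag{16}
$$

For $\xi>0$, this $\Lambda$ is the ratio $\mathcal D/\mathcal E$ of the function $t\mapsto u_\sigma(\xi t)$. At $\xi=0$ it equals $1$. With this choice $\sum nF_n=0$ identically, so it suffices to solve $F_2=\dots=F_N=0$.

When $\epsilon\xi=0$, a solution is $\sigma=0$. Let $A_n$ be the cosine coefficients of $f(u_0)$. The Jacobian at this solution is

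$$
4\frac{\partial F_n}{\partial\sigma_l}=\frac{\alpha_n}\pi\int_{-\pi}^{\pi}f'(u_0)\sin nx\sin lx\,dx-\delta_{nl}A_n,\qquad2\le n,l\le N . \tag{17}
$$

Call $u_0$ *regular* if this matrix is invertible and $A_0,\dots,A_N\neq0$.

Regular polynomials are dense. The determinant and the $A_n$ are real-analytic on the convex open set of positive cosine polynomials of degree at most $N$, so one regular example suffices. Take $\alpha_0=1$ and $\alpha_n=2s^n$, with $s$ small. To lowest order in $s$, the $n$th coefficient of $u_0^p$ comes from the coefficient of $z^n$ in $(1-z)^{-p}$:

$$
A_n=2s^n\left[\binom{p+n-1}{n}+O(s)\right],\qquad 1\le n\le N .
$$

After row $n$ is divided by $2s^n$, the matrix (17) tends to the diagonal matrix with entries $p-\binom{p+n-1}n$. These are nonzero for $p>1$ and $n\ge2$.

The implicit function theorem now gives the following.

**Lemma.** *Let $u_0$ be regular, and let $\epsilon_0,\xi_0\ge0$ with $\epsilon_0\xi_0=0$. For all positive $(\epsilon,\xi)$ near $(\epsilon_0,\xi_0)$, some even trigonometric polynomial $J$ supports an admissible wave $u_\sigma(ct-x)$, with $m$ given by (16). Moreover, $\sigma\to0$ as $(\epsilon,\xi)\to(\epsilon_0,\xi_0)$.*

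Admissibility holds because the input profile converges uniformly to a positive multiple of $u_0$.

### 4.2 Exponents above two

Let $p>2$. We need a positive, even, periodic profile for which

$$
Q(u):=\int f(u)''u''=\int\Big[f'(u)u''^2-\tfrac13f'''(u)u'^4\Big]<0 .
$$

This is the failure of dissipativity identified in [8], and we give an explicit periodic example. For $1\le u\le e^\ell$, put

$$
q(u)=u^{1-p/2}\phi(\log u),\qquad\phi(s)=\sin(\pi s/\ell).
$$

The strictly increasing solution of $u'=q(u)^{2/3}$ passes from $1$ to $e^\ell$ in finite time, because $q$ has simple zeros at the ends. Reflecting it gives an even periodic $C^2$ function. Changing variables first to $u$ and then to $\log u$, we find

$$
\frac Q2=p\int_1^{e^\ell}\Big[\tfrac49u^{p-1}q'^2-\tfrac{(p-1)(p-2)}3u^{p-3}q^2\Big]du
=\frac p9\int_0^\ell\big[4\phi'^2-(p-2)(2p-1)\phi^2\big]ds .
$$

This is negative when $\ell>2\pi/\sqrt{(p-2)(2p-1)}$.

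Rescale the period to $2\pi$ and approximate in $H^2$ by a regular polynomial $u_0$. Then $\sum n^4\operatorname{Re}C_n<0$. In the formula (16) for $\Lambda$, the numerator minus the denominator is

$$
\xi^2\sum\frac{n^4}{1+n^2\xi^2}\operatorname{Re}C_n ,
$$

which is negative for small $\xi>0$ and small $\sigma$. Hence $\kappa_p<1$. The Lemma with $\xi_0=0$ gives an admissible wave with $m<\epsilon$, for every $\epsilon>0$.

### 4.3 The optimal threshold

We first show that even profiles suffice in (7). Let $g$ be a competitor and let $y=K*g$. Cut one period into two arcs, at a maximum and a minimum of $y$. Reflect each arc to obtain even periodic functions $g_i,y_i$, for $i=1,2$.

Since $y'=0$ at the cuts, $y_i$ is $C^2$ and $y_i-y_i''=g_i$. Therefore $y_i=K*g_i$, and

$$
\mathcal D(g_1)+\mathcal D(g_2)=2\mathcal D(g),\qquad \mathcal E(g_1)+\mathcal E(g_2)=2\mathcal E(g).
$$

One of the $g_i$ thus has a ratio no larger than that of $g$. Add a small constant, take a Fejér mean, and perturb it to be regular. This gives a regular $u_0$ and a number $\xi_0>0$ with $\Lambda(u_0,\xi_0)$ as close to $\kappa_p$ as we wish. The Lemma with $\epsilon_0=0$ yields

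$$
\limsup_{\epsilon\to0}\,m_*(p,\epsilon)/\epsilon\le\kappa_p ,
$$

which matches (14). For $p=1$, the same bound follows from (6). Appendix C evaluates $\kappa_p$ for large $p$.

The kernels just constructed may change sign. Strictly positive kernels achieve almost the same order in $p$. Fix $N\ge2$, and take

$$
u_0=1-\tfrac12\sin^{2N}(x/2),\qquad \bar r=u_0^p\Big/\!\int u_0^p,\qquad q_n=\int\bar r\cos nx .
$$

As $p\to\infty$, the density $\bar r$ concentrates at $0$ on the scale $p^{-1/(2N)}$. Since $u_0''=O(x^{2N-2})$ and $(K*u_0)(0)<1$,

$$
\Lambda(u_0,1)=\frac{-\int\bar r\,u_0''}{\int\bar r\,(u_0-K*u_0)}=O(p^{-1+1/N}).
$$

At $\epsilon=0$, the kernel of Sec. 4.1 is a positive multiple of $\sum\alpha_nq_n^{-1}\cos nx$. This sum tends uniformly to $u_0\ge\frac12$, because $q_n\to1$. For each large $p$, positivity survives a small perturbation to a regular profile and to $\epsilon>0$.

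We summarize these results.

**Theorem 2.** *Let $f(U)=U_+^p$ with $p\ge1$, and let $\epsilon=\tau/\tau_v$.*

1. *If $p>2$, then $m_*(p,\epsilon)<\epsilon$ for every $\epsilon>0$.*
2. *For every $p$, $\ \lim_{\epsilon\to0}m_*(p,\epsilon)/\epsilon=\kappa_p$. Moreover, $\kappa_p=1$ if and only if $p\le2$.*
3. *With $j_0$ the first positive zero of the Bessel function of order zero,*
$$
\lim_{p\to\infty}p\,\kappa_p=2j_0^2\approx11.57 .
$$
4. *For each $N\ge2$ there is a constant $B_N$ with the following property. For every sufficiently large $p$, and then every sufficiently small $\epsilon$, a strictly positive even kernel on the ring supports a wave with $m\le B_N\,p^{-1+1/N}\epsilon$.*

## 5 Stable Travelling Waves with Weak Adaptation

The construction above gives no information about stability. We now build explicit ring networks in which waves far below the drift threshold attract nearby states. We call a solution *stable* if solutions starting close to it in the uniform norm stay close to its family of translates and converge to that family exponentially.

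### 5.1 A flat-topped bump

Take

$$
u_0=1-\theta(1-\cos x)^2=1-\tfrac32\theta+2\theta\cos x-\tfrac\theta2\cos2x
$$

in one of two regimes:

- **(E)** $\theta=1/5$ and $p\to\infty$;
- **(I)** $p=2$ and $\theta\to\infty$.

Put $I=\int f(u_0)$, $\bar r=f(u_0)/I$ and $q_n=\int\bar r\cos nx$. On $[-\pi,\pi]$ we have $(u_0)_+^{p-1}\le e^{-c_0p\theta x^4}$ for an absolute constant $c_0>0$. Also $f(u_0)\ge3/4$ for $|x|\le(p\theta)^{-1/4}$. Hence, in both regimes,

$$
I^{-1}\int x^{2n}(u_0)_+^{p-1}\,dx=O\big((p\theta)^{-n/2}\big). \tag{18}
$$

In particular, $1-q_1$ and $1-q_2$ are $O((p\theta)^{-1/2})$. We also have $q_1>q_2$, since $2\theta(q_1-q_2)=\int\bar r'u_0'>0$.

Define

$$
\bar J=1-\tfrac32\theta+\frac{2\theta}{q_1}\cos x-\frac\theta{2q_2}\cos2x,\qquad
\rho J=\frac{1+p}I\,\bar J,\qquad k\rho I=p . \tag{19}
$$

Any other $k>0$ is reached by the scaling $(U,V,J,k)\mapsto(AU,AV,A^{1-p}J,A^{-p}k)$. In regime (E), $\bar J\to u_0\ge1/5$ uniformly, so the kernel is strictly positive. In regime (I) it has an inhibitory surround.

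Write $\Phi(U)=\rho J*r$, so that $\Phi(u_0)=u_0$. The map $\Phi$ takes values in the five-dimensional space $\mathcal H$ of trigonometric polynomials of degree at most two. It is smooth on $\mathcal H$ near $u_0$, because $u_0$ is positive or has only simple zeros.

Let $\mathcal L=\Phi'(u_0)-1$ on $\mathcal H$. Appendix D shows that, for large $p\theta$, this operator has a simple zero eigenvalue, with eigenvector $u_0'$ and adjoint eigenvector $\bar r'$. Its other four eigenvalues are negative.

### 5.2 Travelling wave state

Let $m=\mu\epsilon$. For states in $\mathcal H\times\mathcal H$, introduce the coordinates

$$
U=(u_0+\epsilon Y)(x-z),\qquad V=mW(x-z),\qquad\int\bar r'\,Y=0 .
$$

Eq. (1) becomes

$$
\begin{aligned}
\epsilon\dot Y&=\mathcal LY+\dot z\,u_0'-\mu W+O(\epsilon),\\
\dot W&=\dot z\,W'-W+u_0+O(\epsilon),\\
\dot z&=\mu\int\bar r'W\Big/\!\int\bar r'u_0'+O(\epsilon).
\end{aligned} \tag{20}
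$$

The remainders are smooth in $(Y,W,\epsilon)$ and independent of $z$. At $\epsilon=0$, the last two equations are a form of the Park–Ermentrout reduction [7].

Write $W=W_0+\operatorname{Re}(2\theta w_1e^{ix}-\frac\theta2w_2e^{2ix})$, and choose

$$
\mu=\tfrac{63}{20}(q_1-q_2)=O\big((p\theta)^{-1/2}\big). \tag{21}
$$

At $\epsilon=0$, the mean $W_0$ relaxes at rate $1$, and

$$
\dot w_n=(in\dot z-1)w_n+1,\qquad \dot z=\tfrac{63}{20}\big(q_1\operatorname{Im}w_1-\tfrac12q_2\operatorname{Im}w_2\big). \tag{22}
$$

The equilibrium $w_1=w_2=1$ describes a static bump. An equilibrium with speed $c\ne0$ has $w_n=(1-inc)^{-1}$. In the limit $q_1=q_2=1$, its speed must satisfy

$$
\frac1{1+c^2}-\frac1{1+4c^2}=\frac{20}{63},
$$

and $c^2=4/5$ is a solution.

#### 5.2.1 Stability analysis

At the static equilibrium, the eigenvalues of (22) are $-1,-1,-1$ and $\mu-1$. They are negative for large $p\theta$.

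At the moving equilibrium, take perturbations proportional to $e^{\lambda t}$ and put $s=1+\lambda$. The first equation in (22) gives

$$
\delta(\operatorname{Im}w_n)=\frac{n(s-n^2c^2)}{(1+n^2c^2)(s^2+n^2c^2)}\,\delta\dot z .
$$

For $q_1=q_2=1$ and $c^2=4/5$, the characteristic polynomial is therefore

$$
\big(s^2+\tfrac45\big)\big(s^2+\tfrac{16}5\big)-\tfrac74\big(s-\tfrac45\big)\big(s^2+\tfrac{16}5\big)+\tfrac34\big(s-\tfrac{16}5\big)\big(s^2+\tfrac45\big)
=\lambda^4+3\lambda^3+6\lambda^2+2\lambda+\tfrac{78}{25}.
$$

Its coefficients are positive, and $3\cdot6\cdot2>2^2+3^2\cdot\frac{78}{25}$. By the Routh–Hurwitz criterion, all roots have negative real part. This stable equilibrium persists for large $p\theta$.

Now fix such $p$ and $\theta$. At $\epsilon=0$, the $W$ equation in (20) does not involve $Y$, and $\mathcal L$ is invertible on $\{\int\bar r'Y=0\}$. The implicit function theorem continues both equilibria to small $\epsilon>0$. The static one remains static, by uniqueness and reflection symmetry. The Jacobian at either equilibrium has the form

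$$
\begin{pmatrix}\epsilon^{-1}(\mathcal L+O(\epsilon))&\epsilon^{-1}O(1)\\O(\epsilon)&M+O(\epsilon)\end{pmatrix},
$$

where $M$ is the stable Jacobian of the reduced $W$ equation. Multiplying the whole matrix by $\epsilon$ shows that four eigenvalues are asymptotic to $\epsilon^{-1}$ times the negative eigenvalues of $\mathcal L$. Multiplying only the first block row of the characteristic determinant by $\epsilon$ shows that the other five tend to the eigenvalues of $M$. Both equilibria are thus exponentially stable.

Finally, the Fourier components outside $\mathcal H$ obey the stable linear system $\epsilon\dot U=-U-V$, $\dot V=mU-V$. The map $\Phi$ is locally Lipschitz in the uniform norm. These components therefore add only a small, exponentially decaying forcing to (20), and stability holds in the full network. We have proved the following.

**Theorem 3.** *Take the ring kernel (19) and the number $\mu$ in (21), in either of these cases:*

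- *(E) $\theta=1/5$ and $p$ is sufficiently large. Then $J>0$ and $\mu=O(p^{-1/2})$.*
- *(I) $f(U)=U_+^2$ and $\theta$ is sufficiently large. Then $J$ changes sign and $\mu=O(\theta^{-1/2})$.*

*For all sufficiently small $\tau/\tau_v$, depending on $p$ and $\theta$, the network (1) with $m=\mu\,\tau/\tau_v$ has both a stable static bump and a stable travelling wave. The speed is close to $2/(\sqrt5\,\tau_v)$.*

Case (I) shows that admissibility cannot be dropped from Theorem 1.

#### 5.2.2 Biological implications of bistability

The drag $\mathcal D$ is generated where neurons fire. If the synaptic input is almost flat there, the drag is small, while the thrust $\mathcal E$ still draws on the whole profile. Steep firing and surround inhibition are two ways of confining the firing to the flat region. In the resulting networks, holding a position and scanning all positions are both attractors at the same parameter values. A transient input could thus switch between them with no change in adaptation strength.

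## 6 Conclusion and Discussion

The value $\tau/\tau_v$ plays two roles in [3]. It is where a resting bump loses stability, and it is the least adaptation that sustains a wave. We have shown that the second role depends on the firing function. For nonnegative recurrent input and $\tau_v\ge30\tau$, it holds for every even kernel exactly when the exponent $p\ge1$ is at most two. For larger exponents and slow adaptation, the best possible reduction is the factor $\kappa_p$, which decays like $2j_0^2/p$.

Our results concern rigid waves in one dimension, and the constant 30 has not been optimized. The large-$p$ law takes the limit $\tau/\tau_v\to0$ first. We have not determined whether purely excitatory kernels can beat the threshold for every $p>2$, since our excitatory examples need large $p$. It also remains open whether stable excitatory waves can approach the order $1/p$, as Theorem 3 reaches only $p^{-1/2}$.

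## Appendix A: the undershoot estimate

We use the notation of Secs. 3.1–3.2, with $1\le p\le2$. Put $S=\|y''\|_{p+1}$, and let $\|\cdot\|_Z$ be the norm of $L^{p+1}(Z)$. On $Z$ we have $|y'|\le y=y''$. Taylor's formula and Minkowski's inequality give

$$
\|y'(\cdot+s)\|_Z\le(1+|s|)S,\qquad\|y(\cdot+s)\|_Z\le(1+|s|+s^2/2)S . \tag{23}
$$

Since $g=(\gamma^2-D^2)y+(1-\gamma^2)y$,

$$
\bar g=\gamma(\gamma y-y')+(1-\gamma^2)\int_0^\infty\gamma e^{-\gamma s}y(\cdot-s)\,ds .
$$

Hence

$$
\|\bar g\|_Z\le\big[\gamma^2+\gamma+(1-\gamma^2)(1+\gamma^{-1}+\gamma^{-2})\big]S=(\gamma^{-1}+\gamma^{-2})S\le2\beta S .
$$

Next,

$$
g^p-(1-D^2)y^p=\big[g^p-y^p-py^{p-1}(g-y)\big]+p(p-1)y^{p-2}y'^2\le|y''|^p+2|y'|^p .
$$

Here the bracket is bounded by integrating $|s^{p-1}-y^{p-1}|\le|s-y|^{p-1}$ between $y$ and $g$. The last term is bounded using $|y'|\le y$. Convolving with $K$ gives

$$
K*g^p\le y^p+K*\big(|y''|^p+2|y'|^p\big).
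$$

By (23) and $\int K(s)(1+|s|)^2ds=5$, the norm of $K*g^p$ in $L^{(p+1)/p}(Z)$ is at most $(1+1+10)S^p$. Hölder's inequality in (12) now yields

$$
R\le1.04\cdot24\,m\beta\,S^{p+1}\le0.86\,S^{p+1},
$$

because $m\beta\le31/900$.

## Appendix B: the unrectified square

Let $f(U)=U^2$, and suppose that an admissible wave has $m\le\epsilon\le1/30$. Put $\eta=\epsilon-m\ge0$ and

$$
\zeta=[P(D)P(-D)]^{-1}h=\epsilon^{-2}(a^2-D^2)^{-1}(b^2-D^2)^{-1}h .
$$

Then

$$
u=(1+D)P(-D)\zeta=\beta\zeta-\eta\zeta'-\zeta''+\epsilon\zeta''' .
$$

The function $\zeta$ is the convolution of $u^2$ with an even kernel. Therefore $\int u^2\zeta'=\int u^2\zeta'''=0$.

Write $[ijl]=\int\zeta^{(i)}\zeta^{(j)}\zeta^{(l)}$. Integration by parts gives

$$
[001]=[112]=[223]=0,\qquad[003]=-2[012]=[111],\qquad[013]=-[022],
$$
$$
[113]=-2[122],\qquad[023]=-\tfrac12[122],\qquad[123]=-\tfrac12[222].
$$

Expanding $u^2$, we obtain

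$$
\begin{aligned}
\int u^2\zeta'={}&-2\beta\eta[011]+(\beta+\eta^2)[111]-2\beta\epsilon[022]+(1+4\eta\epsilon)[122]+\epsilon[222]+\epsilon^2[133],\\
\int u^2\zeta'''={}&\beta^2[111]+2\beta\eta[022]+(\beta-2\eta^2)[122]-\eta[222]\\
&+2\beta\epsilon[033]-2\eta\epsilon[133]-2\epsilon[233]+\epsilon^2[333].
\end{aligned}
$$

Subtracting $\beta$ times the first identity from the second gives

$$
0=\int\big(H_1\zeta'^2+H_2\zeta''^2+\epsilon H_3\zeta'''^2\big), \tag{24}
$$

where

$$
\begin{aligned}
H_1&=\beta\eta(2\beta\zeta-\eta\zeta'),\\
H_2&=(\eta+\beta\epsilon)(2\beta\zeta-\zeta'')-2\eta(\eta+2\beta\epsilon)\zeta',\\
H_3&=2\beta\zeta-(2\eta+\beta\epsilon)\zeta'-2\zeta''+\epsilon\zeta''' .
\end{aligned}
$$

We show that the integrand is nonnegative. Put $\chi=a^2\zeta-\zeta''$. Since $h\ge0$ and $h\not\equiv0$, the exponential kernels give

$$
\zeta>0,\qquad\chi>0,\qquad|\zeta'|\le a\zeta,\qquad|\chi'|\le b\chi .
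$$

By (11), $a\le1.035$, $|a^2-\beta|\le1.2m$ and $\epsilon b=1+\epsilon-\epsilon a<1$. Hence $H_1\ge0$, and

$$
H_2\ge(\eta+\beta\epsilon)(2\beta-a^2-4\eta a)\zeta\ge0.78\,\epsilon\zeta,
$$
$$
H_3=2\chi-\epsilon\chi'-2(a^2-\beta)\zeta+\big[\epsilon(a^2-\beta)-2\eta\big]\zeta'\ge\chi-3\epsilon\zeta .
$$

Let $G=\chi/(\epsilon\zeta)$. Where $G\ge3$, all three terms in (24) are nonnegative. Where $G<3$, we have $\zeta''\ge0.9\zeta$ and $|\zeta'''|\le(1.2+G)\zeta$. At such points,

$$
H_2\zeta''^2\ge0.63\,\epsilon\zeta^3,\qquad
\epsilon H_3\zeta'''^2\ge-\epsilon^2(3-G)(1.2+G)^2\zeta^3\ge-11\epsilon^2\zeta^3\ge-0.37\,\epsilon\zeta^3 .
$$

The integrand is thus nonnegative, and it is positive wherever $\zeta''\ne0$. Eq. (24) forces $\zeta''\equiv0$. The bounded function $\zeta$ is then constant, and so is $u$, a contradiction.

## Appendix C: the constant for steep firing rates

**A Hardy inequality.** If $\phi(0)=0$, then

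$$
\int_0^\infty e^{-t}\phi^2\le\frac4{j_0^2}\int_0^\infty\phi'^2 . \tag{25}
$$

In the radial variable $e^{-t/2}$, this says that the first Dirichlet eigenvalue of the unit disc is $j_0^2$. Equality holds for $\phi_*(t)=\mathsf J_0(j_0e^{-t/2})$, where $\mathsf J_0$ is the Bessel function.

It follows that every nonnegative periodic Lipschitz function $\chi$ satisfies

$$
\int\chi^2\,\big(K*1_{\{\chi=0\}}\big)\le\frac2{j_0^2}\|\chi'\|_2^2 . \tag{26}
$$

Indeed, on a component $(0,T)$ of $\{\chi>0\}$, the weight is at most $\frac12(e^{-t}+e^{-(T-t)})$. For the first exponential, apply (25) to $\int_0^t(\chi')_+\ge\chi(t)$, extended as a constant beyond $T$. For the second, apply it in reversed time to $\int_t^T(\chi')_-\ge\chi(t)$. Adding the two bounds and summing over components gives (26).

**Lower bound.** Let $g$ be a competitor in (7), normalized so that $\psi=g^{(p+1)/2}$ has $\|\psi'\|_2=1$. Put $\nu=2/(p+1)$ and $\varrho=\psi(s)/\psi(t)$. By (8),

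$$
\mathcal E=\iint_{\psi(s)<\psi(t)}K(t-s)\,\psi(t)^2\,(1-\varrho^{2-\nu})(1-\varrho^\nu)\,ds\,dt .
$$

Fix $0<\delta\le\frac12$ and $\ell>0$, and split the pairs $(s,t)$ into three classes.

1. Suppose $\varrho\ge\delta$. Then $(1-\varrho^{2-\nu})(1-\varrho^\nu)\le2\nu(1-\varrho)^2/\delta$. By (9), these pairs contribute at most $4\nu/\delta$.

2. Suppose $\varrho<\delta$ and $|t-s|>\ell$. Then $\psi(t)^2\le4[\psi(t)-\psi(s)]^2$. These pairs contribute at most $4\int_{|s|>\ell}s^2K(s)\,ds$.

3. Suppose $\varrho<\delta$ and $|t-s|\le\ell$. Define $G(s)=\int_{s-\ell}^{s+\ell}|\psi'|$, so that $\|G\|_2\le2\ell$ and $\|G'\|_2\le2$. We have $\psi(s)\le2\delta[\psi(t)-\psi(s)]\le2\delta G(s)$. Hence $\chi=(\psi-2\delta G)_+$ vanishes at $s$. Since $\psi\le\chi+2\delta G$ and $\|\chi'\|_2\le1+4\delta$, Eq. (26) bounds the contribution by
$$
\int\psi^2\,\big(K*1_{\{\chi=0\}}\big)\le\Big[\frac{\sqrt2}{j_0}(1+4\delta)+4\delta\ell\Big]^2 .
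$$

These bounds are independent of $g$. Letting $p\to\infty$, then $\delta\to0$, then $\ell\to\infty$, we obtain $\limsup_p\sup_g\mathcal E\le2/j_0^2$. Since $p\mathcal D\to4$, it follows that $\liminf p\kappa_p\ge2j_0^2$.

**Upper bound.** Let $\psi$ have period $2T$, equal $\phi_*(\min(t,T-t))$ on $[0,T]$, and vanish on $[T,2T]$. Test (7) with $g=(\psi+\iota)^\nu$. Letting $\iota\to0$ and then $p\to\infty$, dominated convergence gives

$$
p\mathcal D\to8\int_0^{T/2}\phi_*'^2,\qquad
\mathcal E\to\int\psi^2\,\big(K*1_{\{\psi=0\}}\big)\ge(1-e^{-T})\int_0^{T/2}e^{-t}\phi_*^2 .
$$

As $T\to\infty$, equality in (25) gives $\limsup p\kappa_p\le2j_0^2$.

## Appendix D: spectrum of the flat-topped bump

Put $\varpi=f'(u_0)/I$ and $\mathcal TY=\bar J*(\varpi Y)$. By (19),

$$
\Phi'(u_0)Y=\mathcal TY-\frac p{1+p}\,u_0\int\varpi Y .
$$

The operator $\mathcal T$ is self-adjoint on $\mathcal H$ for the inner product $\langle Y_1,Y_2\rangle=\int\varpi Y_1Y_2$. It preserves parity and satisfies $\mathcal Tu_0=pu_0$ and $\mathcal Tu_0'=u_0'$.

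For odd $Y$,

$$
\langle Y,\mathcal TY\rangle=\frac{2\theta}{q_1}\langle Y,\sin x\rangle^2-\frac\theta{2q_2}\langle Y,\sin2x\rangle^2 .
$$

Thus $1$ is the only positive odd eigenvalue, and it is simple.

Now let $Y$ be even with $\langle Y,1\rangle=0$, and put $d_n=\langle Y,(1-\cos x)^n\rangle$. Using $0<q_2<q_1$, the Cauchy–Schwarz inequality and (18) with $n=4$, we find

$$
\langle Y,\mathcal TY\rangle=\frac{2\theta}{q_1}d_1^2-\frac{2\theta}{q_2}(2d_1-d_2)^2
\le\frac{2\theta}{3q_1}d_2^2
\le\frac{2\theta}{3q_1}\langle Y,Y\rangle\int\varpi(1-\cos x)^4
=O\Big(\frac1{p\theta}\Big)\langle Y,Y\rangle .
$$

By the min–max principle, for large $p\theta$ at most one even eigenvalue is $\ge1$. That eigenvalue is $p$, with eigenvector $u_0$.

The operators $\Phi'(u_0)$ and $\mathcal T$ agree on the quotient $\mathcal H/\mathbb Ru_0$, while $\Phi'(u_0)u_0=\frac p{1+p}u_0$. Hence $\mathcal L$ has one simple zero eigenvalue and four negative eigenvalues. Finally, $\bar r'=\varpi u_0'$, so self-adjointness and parity give $\int\bar r'\,\mathcal LY=0$ for all $Y\in\mathcal H$.
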